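# Unbiased Policy Gradient with Branching Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping a rollout at a geometric time removes the truncation bias of policy gradient. That argument needs a linear Bellman equation. It does not apply to the exponential Bellman equation behind discounted risk-sensitive and KL-robust objectives, and behind KL-regularized optimal control of deterministic systems. We show that, for this equation, the discount factor can be simulated exactly by *branching*.

Let $H=1/(1-\gamma)$, let rewards lie in $[0,R]$, let $\beta$ be the risk parameter, and put $b=|\beta|RH$. A depth-first search through a random tree of rollouts generates $t$ steps of the worst-case, or optimally controlled, dynamics exactly. It uses at most $(t+H)e^b$ expected simulator calls, in arbitrary state and action spaces, and yields unbiased estimators of the value and the policy gradient. For scores bounded by $G$ and $b\le H$, we determine the minimax cost of estimating the gradient to accuracy $\epsilon$:
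$$\Theta\!\left(\frac{G^2R^2H^4}{\epsilon^2}\cdot\frac{e^b-1}{b}\right).$$
Our estimator attains this cost, and the lower bound also covers biased methods. Given any critic with error at most $1/|\beta|$, an exact trajectory of length $H$ costs $O(\Lambda H^2)$ calls, where $\Lambda$ bounds a one-step likelihood ratio. This is optimal too. Without the ability to branch, no number of episodes suffices uniformly over state spaces.

## 1 Introduction

Discounted objectives involve infinite trajectories, whereas a simulator produces finite ones. Yuan, Tretynko, Rossi and Hannagan [23] call this the horizon discrepancy. They remove it from policy gradient (PG) by drawing the rollout length from a geometric distribution. Their estimator UGPOMDP is unbiased, uses $H$ transitions on average, and has second moment $O(G^2R^2H^3)$. Compared with truncation, it saves a logarithmic factor.

More is at stake when the Bellman equation is nonlinear. A central example replaces the expectation in each backup by $\beta^{-1}\log\mathbb E\,e^{\beta(\cdot)}$. This recursion describes risk-sensitive control [2, 9], robustness to model error [24], and KL-regularized optimal control [22].

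Over $H$ undiscounted steps, the logarithms and exponentials cancel, and rejection sampling simulates the associated dynamics with at most $He^b$ transitions. With a discount factor they do not cancel. The value becomes an infinitely nested expectation. Truncation leaves a deep nest, for which the generic Monte Carlo bounds are exponential in the depth [20]. Putting a geometric horizon inside the exponential changes the objective. PG methods for such objectives therefore typically use a learned critic and inherit its error [6, 21].

We ask whether some other randomization removes the discrepancy here, and at what price. One does, and its price is that of the undiscounted problem up to a constant.

### 1.1 Outline and Contributions

§2 defines the objective and gives its gradient. In §3.1 we introduce the branching horizon and prove that it simulates the required dynamics exactly (Theorem 1). This gives the unbiased *branching policy gradient* (BPG). For deterministic environments it also gives an exact implementation of the globally optimal regularized policy. In §3.2 we show that an inexact critic can reduce the cost without introducing any bias (Theorem 2).

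In §4.1 we bound the second moment and cost of BPG. In §4.2 we prove matching lower bounds for all algorithms (Theorem 4 and Proposition 1), and show that branching is necessary (Proposition 2). Appendices A and B discuss limitations and earlier work. The remaining appendices contain the proofs.

## 2 Preliminaries

### 2.1 Markov decision process with an exponential Bellman equation

Consider a Markov decision process (MDP) with standard Borel state and action spaces, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,R]$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. For a policy $\pi^\theta$, let $P^\theta(\cdot\mid s)$ be the law of $(a,s')$, where $a\sim\pi^\theta(\cdot\mid s)$ and $s'\sim\mathcal P(\cdot\mid s,a)$. Write $\mathbb E_s$ for expectation under this law.

For $\beta\ne0$, the value $V=V^\theta$ solves
$$V(s)=\frac1\beta\log\mathbb E_s\exp\big(\beta[r(s,a)+\gamma V(s')]\big).\tag{1}$$
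The right side is a $\gamma$-contraction. Hence the bounded solution is unique, and it lies in $[0,RH]$. The objective is $J(\theta)=\mathbb E_{s\sim\rho}V^\theta(s)$.

Set $r^\circ=R$ if $\beta>0$ and $r^\circ=0$ otherwise. Define
$$z=e^{-b},\qquad w(s,a)=e^{\beta(r(s,a)-r^\circ)},\qquad Z(s)=e^{\beta(V(s)-r^\circ H)}.$$
Then (1) becomes
$$Z(s)=\mathbb E_s[w\,Z(s')^\gamma],\qquad z\le Z\le1,\qquad z^{1-\gamma}\le w\le1.\tag{2}$$
The *tilted kernel* is
$$\widetilde P(da,ds'\mid s)=\frac{w(s,a)Z(s')^\gamma}{Z(s)}\,P^\theta(da,ds'\mid s).\tag{3}$$

The Gibbs variational principle gives two standard interpretations.

- **Risk and robustness.** For $\beta<0$, $V$ is the recursive entropic risk value. It is also the minimum, over kernels $K$, of the discounted sum of $r+|\beta|^{-1}\mathrm{KL}(K\|P^\theta)$ under $K$. The worst-case kernel is $\widetilde P$.
- **Optimal control.** For $\beta=1/\lambda>0$ and deterministic $\mathcal P$, $V$ is the maximum, over policies $\pi$, of the discounted sum of $r-\lambda\,\mathrm{KL}(\pi\|\pi^\theta)$ under $\pi$. The optimal policy is the action marginal of $\widetilde P$.

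A simulator call at $(s,a)$ returns the reward and a fresh next state. Our algorithms call the simulator only at states they have already encountered. We write $c,c'$ for positive universal constants, which may change between occurrences.

### 2.2 Policy gradient

Statements about gradients use the following assumption. The sampling and value results do not need it.

**Assumption 1.** The policy has a positive density that is twice continuously differentiable in $\theta\in\mathbb R^d$. Moreover, $\|\nabla\log\pi^\theta\|\le G$ and $\|\nabla^2\log\pi^\theta\|\le F$.

Write $\psi_t=\nabla\log\pi^\theta(a_t\mid s_t)$. Formulas of the following kind are known [21, 24]. Appendix C gives a proof.

**Lemma 1.** *The gradient is*
$$\nabla J(\theta)=\frac1\beta\,\mathbb E_{\widetilde P}\sum_{t\ge0}\gamma^t\psi_t,\qquad s_0\sim\rho.\tag{4}$$

The difficulty is to simulate $\widetilde P$, since each of its transitions depends on the unknown function $Z$.

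## 3 Unbiased Estimators with a Branching Horizon

### 3.1 Branching policy gradient

The Sibuya distribution [18] on $\{1,2,\dots\}$ is defined by $\Pr(N>n)=\prod_{i=1}^n(1-\gamma/i)$. Flip a coin of success probability $p>0$ at most $N$ times, stopping at the first success. Equivalently, give up after the $i$-th failure with probability $\gamma/i$. The binomial series gives
$$\mathbb E[\text{flips}]=\sum_{n\ge0}\Pr(N>n)(1-p)^n=p^{\gamma-1},\qquad \Pr(\text{success})=1-\mathbb E(1-p)^N=p^\gamma.\tag{5}$$
This way of simulating a power is known [14].

Now consider a rollout that survives each transition with probability $w$ and then splits into $N$ independent continuations. By (2) and (5), this tree survives forever with probability $Z(s)$. Algorithm 1 searches the tree depth first. A finite search cannot observe survival forever, so Algorithm 2 uses the known bound $Z\ge z$ to reach an exact decision in finite time.

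**Algorithm 1: Try$(s,t)$.** It returns a path with $t$ transitions, or fails.

1. If $t=0$, return the path $(s)$ with probability $z$. Otherwise return $(s)$ if Tail$(s)=1$, and fail if not.
2. If $t>0$, sample $(a,s')\sim P^\theta(\cdot\mid s)$. Fail with probability $1-w(s,a)$.
3. Draw a Sibuya variable $N$. Call Try$(s',t-1)$ at most $N$ times. At the first success, prepend $(s,a)$ and return the path. Fail if all calls fail.

**Algorithm 2: Tail$(s)$.** It returns a bit.

1. Sample $(a,s')\sim P^\theta(\cdot\mid s)$ and put $w=w(s,a)$.
2. Choose one of three outcomes:
   - with probability $(wz^\gamma-z)/(1-z)$, return 1;
   - with probability $(1-w)/(1-z)$, return 0;
   - with probability $w(1-z^\gamma)/(1-z)$, continue.
3. Draw $N'$ with $\Pr(N'=n)=\Pr(N=n)(1-z)^n/(1-z^\gamma)$. Call Tail$(s')$ at most $N'$ times. Return 1 as soon as a call does, and return 0 if none does.

The three probabilities are nonnegative by (2), and they sum to one. Let **Sample**$(s,t)$ repeat Try$(s,t)$ until it succeeds.

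**Theorem 1 (Exact simulation).** *For every state $s$ and integer $t\ge0$, Sample$(s,t)$ halts almost surely. Its output has exactly the law of $t$ steps of $\widetilde P$ from $s$. Its expected number of simulator calls is at most*
$$te^b+H(e^b-1).$$
*Each attempt succeeds with probability $Z(s)$.*

**Corollary 1 (Exact optimal control).** *In any deterministic discounted MDP, $t$ steps of the optimal KL-regularized policy at temperature $\lambda$ can be generated exactly with at most $(t+H)e^{RH/\lambda}$ expected simulator calls.*

To estimate the value, let $K$ be the number of failed attempts in Sample$(s,0)$. Inverse binomial sampling [5] suggests
$$\widehat V(s)=r^\circ H-\frac1\beta\sum_{k=1}^K\frac1k.\tag{6}$$

To estimate the gradient, draw $s_0\sim\rho$ and an independent horizon $T\ge1$ with $\Pr(T>t)=\gamma^t$. We sum the scores along Sample$(s_0,T)$, with one refinement that matters for small $b$.

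Draw in advance the uniform variables $\xi_0,\dots,\xi_T$ used on the first descent of the first attempt. Step 2 of Try fails at depth $t$ if $\xi_t>w$, and step 1 succeeds immediately if $\xi_T\le z$. Let
$$\mathcal E=\{\xi_t\le z^{1-\gamma}\text{ for all }t<T,\ \ \xi_T\le z\}.$$
On $\mathcal E$ the output would be an ordinary rollout, so we simulate nothing and return zero. The BPG estimator is
$$\widehat G(\theta)=\frac{\mathbf 1\{\mathcal E^c\}}{\beta}\sum_{t<T}\psi_t.\tag{7}$$

**Lemma 2.** *We have $\mathbb E\widehat V(s)=V(s)$ and $\mathbb E\widehat G(\theta)=\nabla J(\theta)$. Moreover, $\operatorname{Var}\widehat V(s)\le\pi^2(1-e^{-b})/(6\beta^2)$.*

**Remark 1.** The $\alpha$-UPG family of [23] divides the discount between a reward weight and a stopping probability. Here the discount is an exponent, and the offspring distribution simulates it. The rewards determine which branches die.

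### 3.2 Branching policy gradient with an inexact critic

The factor $e^b$ reflects how little is known about $V$ in advance. A critic can remove it. The critic need not satisfy any Bellman equation or inequality.

**Assumption 2.** We can evaluate a function $U$ with $|\beta|\,\|V-U\|_\infty\le\Delta$. The one-step likelihood ratio satisfies $d\widetilde P/dP^\theta\le\Lambda$. Both $\Delta$ and $\Lambda$ are known.

The constant $\Lambda$ is bounded independently of $H$ whenever $\beta(r+\gamma V(s'))$ has bounded oscillation over a single transition.

**Theorem 2 (Exact simulation from an inexact critic).** *Under Assumption 2, $t$ steps of $\widetilde P$ can be generated exactly with*
$$O\big(\Lambda e^{4\Delta}H(t+H)\big)$$
*expected simulator calls and critic evaluations. Consequently, $V(s)$ and $\nabla J(\theta)$ have unbiased estimators of expected cost $O(\Lambda e^{4\Delta}H^2)$. The first has variance at most $\pi^2/(6\beta^2)$. The second has second moment at most $G^2H(1+2\sqrt b)^2/\beta^2$.*

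The critic's error thus affects the running time but not the distribution of the trajectory.

## 4 Sample Complexity Analysis

### 4.1 Upper bounds

**Theorem 3.** *For every $b>0$, BPG uses at most $5H(e^b-1)$ expected simulator calls, and*
$$\mathbb E\|\widehat G(\theta)\|^2\le\nu:=c\,G^2Hb/\beta^2.$$

The product of these bounds is $O(G^2R^2H^4(e^b-1)/b)$. As $\beta\to0$, it has the same order as the corresponding product for UGPOMDP [23]. The usual stochastic gradient argument [7] now applies.

**Corollary 2.** *The objective is $L$-smooth with $L=H\big(F+G^2(1+2\sqrt b)^2\big)/|\beta|$. Run gradient ascent with BPG and stepsize $\epsilon^2/(L\nu)$ for $n=\lceil2RHL\nu/\epsilon^4\rceil$ iterations. A uniformly chosen iterate satisfies $\mathbb E\|\nabla J\|^2\le\epsilon^2$. The expected number of simulator calls is at most $5H(e^b-1)n$.*

### 4.2 Matching lower bounds

The *complexity* of a task is the smallest worst-case expected number of simulator calls among algorithms that solve it on every instance. An estimate must be $\epsilon$-accurate with probability at least $2/3$. The next two results allow algorithms that are adaptive, biased, and free to query any state–action pair.

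**Theorem 4 (Minimax optimality).** *Let $H\ge200$ and $0<b\le H$, with either sign of $\beta$.*

1. *If $|\beta|\epsilon\le cG\sqrt H\min\{b,\sqrt b\}$, estimating $\nabla J(\theta)$ has complexity*
$$\Theta\!\left(\frac{G^2R^2H^4}{\epsilon^2}\cdot\frac{e^b-1}{b}\right).$$
*The lower bound holds for a one-parameter softmax policy on two actions.*
2. *If $|\beta|\epsilon\le c\min\{1,b\}$, estimating $V(s)$ has complexity*
$$\Theta\!\left(\frac{H(e^b-1)\min\{1,b\}}{\beta^2\epsilon^2}\right).$$
3. *If $b\ge4$, sampling one step of $\widetilde P$ has complexity $\Theta(He^b)$, whether exactly or within total variation distance $1/200$.*

*Parts 2 and 3 also hold within the class of deterministic MDPs.*

**Proposition 1.** *Let $H\ge200$, $\Lambda\ge2$ and $\Delta=1$. Over instances satisfying Assumption 2, with unrestricted $R$, sampling one step of $\widetilde P$ within total variation distance $1/200$ requires $\Omega(\Lambda H^2)$ expected calls.*

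Call an algorithm *episodic* if it can only continue its current trajectory or restart from $\rho$. Every estimator in [23] is episodic.

**Proposition 2 (Branching is necessary).** *Let $H\ge200$ and $b\ge8$. For every $n$ and every episodic algorithm using at most $n$ episodes, there is a finite MDP on which its estimate of $J$ errs by at least $RH/20$ with probability at least $1/3$. The same holds for $\nabla J$, with error $G/(20|\beta|)$.*

## 5 Conclusions

For the linear Bellman equation, discounting is equivalent to random stopping. For the exponential one, it is equivalent to Sibuya branching. This equivalence gives exact samples of worst-case and optimally controlled dynamics, and unbiased gradients at the minimax cost. Two open questions are the best dependence on $\Delta$ in Theorem 2, and whether the critic's error can be measured on average rather than uniformly.

## A Limitations

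- Equation (1) applies the risk measure to the randomness of both actions and transitions. Another convention averages over actions outside the logarithm. The two agree on deterministic policies and have the same optimal value, but we estimate only the gradient of (1).
- The optimal-control interpretation needs deterministic transitions. The risk-sensitive and robust interpretations allow arbitrary ones.
- Assumption 1 is stronger than the expected bounds used in [23].
- Optimality is proved for estimation and simulation. We do not claim it for Corollary 2 or for the factor $e^{4\Delta}$.
- The guarantees require valid bounds $R$, $\Delta$ and $\Lambda$. We report no experiments.

## B Related Work

**Comparison with Yuan et al. [23].** Their question motivates ours, and (7) retains their geometric horizon. In their setting the simulator supplies the required trajectory law directly. Producing that law is the main problem here.

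**Comparison with risk-sensitive and robust methods.** Tamar et al. [21] derive gradients under a reweighted kernel and estimate them with a critic. Gadot et al. [6] approximate a worst-case kernel by resampling next states according to a critic. Theorem 2 gives an exact counterpart for (1). Mortensen and Talebi [16] study finite MDPs and already show that exponential dependence on the effective horizon is unavoidable. Our upper bounds do not depend on the state space, and our lower bounds match them in the polynomial factors as well.

**Comparison with regularized planning.** SmoothCruiser [8] estimates regularized optimal values with $\widetilde O(\epsilon^{-4})$ calls for finite action sets, and Dam [4] develops a second-order variant. Meunier et al. [15] obtain polynomial rates in general spaces under a smallness condition, which for their basic estimator reads $\gamma e^b<1$. These methods are approximate and allow stochastic transitions. For deterministic transitions, we obtain exact actions and optimal dependence on $H$, $b$ and $\epsilon$.

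**Comparison with backtracking samplers.** Sinclair and Jerrum [19] and Rohatgi et al. [17] correct approximate value functions by a random walk on a finite tree. They use the linear recursion corresponding to $\gamma=1$, with exact values at the leaves. Theorem 2 treats a nonlinear recursion without leaves, and its output is exact.

**Borrowed tools.** Branching representations of nonlinear equations are classical [13]. The Sibuya mechanism is a discrete relative of Neveu's branching process [3]. We also use the power coin [14], linear Bernoulli factories [10, 11], the estimator of a logarithm [5], and a standard argument for recursive perfect samplers [1]. To our knowledge, the terminating recursions, their cost bounds and the resulting minimax rates are new.

## C Gradient Derivation

Put $W=\log Z$. Define $W_0=0$ and $W_n(s)=\log\mathbb E_s[we^{\gamma W_{n-1}(s')}]$. Then $-b\le W_n\le0$ and $\|W_n-W\|_\infty\le\gamma^nb$, uniformly in $\theta$.

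Let $\widetilde P_n$ have density $we^{\gamma W_{n-1}(s')-W_n(s)}$ with respect to $P^\theta$. Assumption 1 permits differentiation under the integral, which gives
$$\nabla W_n(s)=\mathbb E_{\widetilde P_n}[\psi_0+\gamma\nabla W_{n-1}(s')],\tag{8}$$
$$\nabla^2W_n(s)=\mathbb E_{\widetilde P_n}[\nabla^2\log\pi^\theta+\gamma\nabla^2W_{n-1}(s')]+\operatorname{Cov}_{\widetilde P_n}\big(\psi_0+\gamma\nabla W_{n-1}(s')\big).\tag{9}$$

Let $D(s)=\mathbb E_{\widetilde P}[\sum_t\gamma^t\psi_t\mid s_0=s]$. It satisfies $D(s)=\mathbb E_{\widetilde P}[\psi_0+\gamma D(s')]$ and $\|D\|_\infty\le GH$. Therefore
$$\|\nabla W_n-D\|_\infty\le\gamma\|\nabla W_{n-1}-D\|_\infty+2GH\sup_s\mathrm{TV}\big(\widetilde P_n(\cdot\mid s),\widetilde P(\cdot\mid s)\big).$$
The last term tends to zero uniformly in $\theta$. Thus $\nabla W_n\to D$ uniformly, and $\nabla W=D$. Since $\nabla V=\nabla W/\beta$, Lemma 1 follows. ∎

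## D Proofs of Section 3

We abbreviate $Z(s')$ to $Z'$. The decision to make a subroutine call never depends on that call's own randomness. Expected costs therefore multiply, by Wald's identity.

### D.1 Proof of Theorem 1

**Part I: one level of Tail.** Let $y=(Z-z)/(1-z)$. Suppose the recursive calls are independent coins of probability $y'=y(s')$. Since $1-Z'=(1-z)(1-y')$, equation (5) gives
$$(1-z^\gamma)\,\mathbb E[1-(1-y')^{N'}]=\mathbb E[(1-z)^N-(1-Z')^N]=Z'^\gamma-z^\gamma.$$
Given $(a,s')$, Tail thus returns 1 in step 3 with probability $w(Z'^\gamma-z^\gamma)/(1-z)$. Adding step 2 gives $(wZ'^\gamma-z)/(1-z)$. By (2), the average of this quantity is $y(s)$.

Step 3 stops at its first success. Its expected number of calls is therefore its success probability divided by $y'$. This equals $w\,\sigma(Z')$, where
$$\sigma(u)=\frac{u^\gamma-z^\gamma}{u-z},\qquad\sigma(z)=\gamma z^{\gamma-1}.$$
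The case $y'=0$ follows by monotone convergence. The mean kernel of recursive calls is thus
$$Mf(s)=\mathbb E_s[w\,\sigma(Z')f(s')].$$

**Part II: termination.** The mean number of calls can exceed one, so we use a weight function. Put $g=Z^\gamma/\sigma(Z)$. By (2), $Mg=Z$. Concavity of $u^\gamma$ gives $\sigma(Z)\ge\gamma Z^{\gamma-1}$, and hence $g\le Z/\gamma$.

For $x=z/Z<1$, the inequalities $e^u-1\ge u$ and $1-e^{-u}\le u$ give
$$g-Z=z\,\frac{x^{\gamma-1}-1}{1-x^\gamma}\ge z\,\frac{(1-\gamma)\log(1/x)}{\gamma\log(1/x)}=\frac z{\gamma H}.$$
At $x=1$ equality holds. Thus $1\le(\gamma H/z)(g-Mg)$. Applying $M^d$ and summing,
$$\sum_{d\ge0}M^d1\le\frac{\gamma H}{z}\,g\le\frac{HZ}{z}.$$
By Lemma 4, Tail$(s)$ halts, returns 1 with probability $y(s)$, and uses at most $HZ(s)/z$ expected calls.

**Part III: paths.** Let $\widetilde P^{\,t}(\cdot\mid s)$ be the law of a tilted path with $t$ transitions. We claim that the path returned by Try$(s,t)$ has subprobability law $Z(s)\widetilde P^{\,t}(\cdot\mid s)$.

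For $t=0$, the success probability is $z+(1-z)y(s)=Z(s)$. For $t>0$, induction and (5) show that step 3 produces a subpath with law $Z'^\gamma\widetilde P^{\,t-1}(\cdot\mid s')$. Multiplying by $wP^\theta(da,ds'\mid s)$ and using (3) proves the claim.

Let $C_t(s)$ be the expected cost of Try$(s,t)$. Then
$$C_0\le(1-z)HZ/z,\qquad C_t(s)=1+\mathbb E_s[wZ'^{\gamma-1}C_{t-1}(s')].$$
Using (2) and $1\le Z/z$, induction gives $C_t\le(t+(1-z)H)Z/z$. Sample makes $1/Z(s)$ attempts on average, which proves the theorem. Corollary 1 follows from §2.1. ∎

### D.2 Proof of Lemma 2

Let $q=1-Z(s)$ and $Y=\sum_{k\le K}1/k$. Since $\Pr(K\ge k)=q^k$, we have $\mathbb EY=\sum_kq^k/k=-\log Z(s)$. Also,
$$\mathbb EY^2=\sum_kq^k\Big(\frac1{k^2}+\frac2k\sum_{j<k}\frac1j\Big)=\sum_k\frac{q^k}{k^2}+\log^2(1-q).$$
Hence $\operatorname{Var}Y\le q\pi^2/6$, which gives both claims about $\widehat V$.

By Theorem 1 and Lemma 1, $\beta^{-1}\sum_{t<T}\psi_t$ has mean $\nabla J$. Given $T$ and $\mathcal E$, the path is an ordinary rollout of $P^\theta$, so its scores have mean zero. Multiplying by $\mathbf 1\{\mathcal E^c\}$ therefore preserves the mean. ∎

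### D.3 Proof of Theorem 2

**Part I: rescaling.** In this proof only, redefine
$$\kappa=e^{2\Delta},\qquad\delta=\frac1{1320H\kappa},\qquad z=\frac\delta{\Lambda\kappa},$$
$$Z=ze^\Delta e^{\beta(V-U)},\qquad w=(ze^\Delta)^{1-\gamma}e^{\beta(r(s,a)+\gamma U(s')-U(s))}.$$
The identity $Z(s)=\mathbb E_s[wZ'^\gamma]$ and formula (3) still hold. We now have
$$z\le Z\le\kappa z\le1,\qquad wZ'^\gamma\le\Lambda Z(s)\le\delta.$$
The weight $w$ is observable, but it may exceed one. Put $\eta=22\delta=1/(60H\kappa)$.

**Part II: a coin of probability $Z(s)$.** Define Coin$(s)$ as follows.

1. Sample $(a,s')\sim P^\theta(\cdot\mid s)$.
2. Use Lemma 7 to turn calls to Coin$(s')$ into coins of probability $Z'^\gamma$.
3. Use Lemma 6 to turn those into one coin of probability $wZ'^\gamma$, and return it.

With exact recursive coins, the output has mean $Z(s)$. Given $(a,s')$, the expected number of recursive calls is at most
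$$(1+\eta)\,w\,\frac{Z'^\gamma-z^\gamma/(30H)}{Z'}.$$

Let $M$ be the mean kernel of these calls, and set $B(s)=z^\gamma\mathbb E_s[w]/(30H)$. Since $Z(s)\le\kappa z^\gamma\mathbb E_s[w]$, we have $\eta Z\le B/2$. Therefore
$$MZ\le(1+\eta)(Z-B)\le Z-B/2,$$
$$M1\le2z^{\gamma-1}\mathbb E_s[w]=\frac{60HB}{z}\le\frac{120H}{z}(Z-MZ).$$
Telescoping gives $\sum_{d\ge0}M^d1\le121HZ/z$. By Lemma 4, Coin is exact and has at most this expected cost.

**Part III: paths.** Let Try$(s,0)$ succeed exactly when Coin$(s)=1$. For $t>0$, sample $(a,s')$ and apply Lemma 6 to the power coin (5) built from Try$(s',t-1)$. An output of 1 requires a success in the first stage of Lemma 6. Keep the path attached to that success and prepend $(s,a)$.

All decisions depend on recursive calls only through their success indicators. By induction, the retained subpath therefore has law $\widetilde P^{\,t-1}(\cdot\mid s')$. Given $(a,s')$, success has probability $wZ'^\gamma$. The returned path thus has subprobability law $Z(s)\widetilde P^{\,t}(\cdot\mid s)$, as before.

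The expected costs satisfy $C_t(s)\le1+(1+\eta)\mathbb E_s[wZ'^{\gamma-1}C_{t-1}(s')]$. Hence
$$C_t\le(1+\eta)^t(t+121H)Z/z.$$
Repeating until success generates up to $\lceil H\rceil$ steps at cost $O(H/z)$. Concatenating such blocks gives the bound $O((t+H)/z)=O(\Lambda\kappa^2H(t+H))$.

Finally, $V=U+\beta^{-1}(\log Z-\log z-\Delta)$, and Appendix D.2 gives an unbiased estimator of $\log Z$ with variance at most $\pi^2/6$. For the gradient, use $\beta^{-1}\sum_{t<T}\psi_t$ and Lemma 3 below. ∎

## E Proofs of Section 4.1

### E.1 A second-moment bound

**Lemma 3.** *Let $n\le\infty$. Run the kernels $\widetilde P_n,\widetilde P_{n-1},\dots$ from any state, where $\widetilde P_\infty=\widetilde P$ and $W_\infty=W$. For an independent geometric horizon $T$, the sum $X=\sum_{t<\min\{T,n\}}\psi_t$ satisfies*
$$\mathbb E\|X\|^2\le G^2H(1+2\sqrt b)^2.$$

*Proof.* All sums below are over $t<n$. Let $k_t$ be the KL divergence of the kernel used at $s_t$ from $P^\theta(\cdot\mid s_t)$. Then
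$$k_t=\mathbb E[\log w+\gamma W_{n-t-1}(s_{t+1})\mid s_t]-W_{n-t}(s_t).$$
Since $\log w\le0$ and $-b\le W_j\le0$, telescoping gives $\sum_{t\ge u}\gamma^t\mathbb Ek_t\le\gamma^ub$ for every $u$. Summing over $u\ge1$ gives $\sum_tt\gamma^t\mathbb Ek_t\le Hb$.

Let $\mu_t=\mathbb E[\psi_t\mid s_t]$. Scores have mean zero under $P^\theta$, so Pinsker's inequality gives $\|\mu_t\|^2\le2G^2k_t$. By Cauchy–Schwarz and $\mathbb E[T\mathbf 1\{T>t\}]=\gamma^t(t+H)$,
$$\mathbb E\Big\|\sum_{t<T}\mu_t\Big\|^2\le2G^2\sum_t\gamma^t(t+H)\,\mathbb Ek_t\le4G^2Hb.$$
The martingale $\sum_{t<T}(\psi_t-\mu_t)$ has second moment at most $G^2H$. Minkowski's inequality finishes the proof. ∎

### E.2 Proof of Theorem 3

Put $x=b(1+T/H)$, so that $\Pr(\mathcal E\mid T)=e^{-x}$. On $\mathcal E$, the omitted simulation would have used exactly $T$ calls. By Theorem 1, the cost given $T$ is at most
$$Te^b+H(e^b-1)-Te^{-x}\le(T+H)(e^b-1)+Tx.$$
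Since $\mathbb ET=H$ and $\mathbb ET^2\le2H^2$, its mean is at most $2H(e^b-1)+3Hb\le5H(e^b-1)$.

For $b\ge1/2$, the second-moment bound follows from Lemma 3. Suppose $b<1/2$. Given $T$, the density of the tilted path with respect to an ordinary rollout is
$$\frac{Z(s_T)^\gamma}{Z(s_0)}\prod_{t<T}w(s_t,a_t)\prod_{t=1}^{T-1}Z(s_t)^{\gamma-1}\le e^x.\tag{10}$$
Under $P^\theta$ the scores are martingale differences, so $\mathbb E_{P^\theta}[\|X\|^2\mid T]\le G^2T$. Subtracting the contribution of $\mathcal E$ gives
$$\mathbb E[\|X\|^2\mathbf 1\{\mathcal E^c\}\mid T]\le(e^x-e^{-x})G^2T\le2xe^xG^2T.$$
Because $\Pr(T>t)\le e^{-t/H}$ and $b<1/2$, the expectation of the right side is $O(G^2Hb)$. ∎

### E.3 Proof of Corollary 2

Let $v_n(s)$ be the trace of the covariance of $X$ in Lemma 3. Condition on the first transition. By (8) and the law of total variance,
$$v_n(s)\ge\operatorname{tr}\operatorname{Cov}_{\widetilde P_n}\big(\psi_0+\gamma\nabla W_{n-1}(s')\big)+\gamma\,\mathbb E_{\widetilde P_n}v_{n-1}(s').$$
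Induction in (9) gives $\|\nabla^2W_n\|\le HF+v_n\le|\beta|L$. The gradients converge uniformly, so $J$ is $L$-smooth.

With stepsize $\eta$, smoothness and unbiasedness give
$$\mathbb EJ(\theta_{k+1})\ge\mathbb EJ(\theta_k)+\eta\,\mathbb E\|\nabla J(\theta_k)\|^2-L\eta^2\nu/2.$$
Sum over $k<n$ and use $0\le J\le RH$. The average squared gradient is at most $RH/(\eta n)+L\eta\nu/2\le\epsilon^2$. ∎

## F Proofs of Section 4.2

We specify rewards through $w$, so the constructions work for both signs of $\beta$. Let $\top$ and $\bot$ be absorbing states with $w=1$ and $w=z^{1-\gamma}$ respectively. Then $Z(\top)=1$ and $Z(\bot)=z$. Unless stated otherwise, $w=1$ and actions have no effect. Put $\ell=\lfloor H/2\rfloor$, so that $\ell\ge H/3$ and $1/2\le\gamma^\ell\le e^{-1/3}$.

For gradients, we use actions $\pm1$ and $\pi^\theta(a\mid s)\propto e^{aG\theta/2}$. This policy satisfies Assumption 1 with $F=G^2/4$. Its mean action is $m=\tanh(G\theta/2)$, and $|\theta|\le3|m|/G$ whenever $|m|\le1/2$.

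### F.1 Proof of Theorem 4

The upper bounds follow from Theorem 1, Lemma 2 and Theorem 3, by averaging and Chebyshev's inequality.

**Part I: a state whose value is hard to learn.** Let state $o$ have $w=z^{1-\gamma}$. It moves to $\top$ with probability $p$ and otherwise stays at $o$. Solving (2) shows that $Z(o)=ze^u$ when
$$p=p(u):=\frac{e^{u/H}-1}{e^{\gamma(b-u)}-1}.$$

Let $\alpha=\min\{1,b/4\}$ and $u\in[\alpha,2\alpha]$. The numerator is at most $4\alpha/H$. Since $b\le H$, we have $\gamma(b-u)\ge\max\{b/3,\,b-3\}$. Hence
$$p(u)\le\frac3H,\qquad p(u)\le\frac{c\,\alpha}{H(e^b-1)}.$$
The inequality $(1-e^{-x})^{-1}\le1+1/x$ gives
$$0\le\frac{d}{du}\log p(u)\le\frac1H+\frac1u+1+\frac1{b-u}\le\frac4\alpha.$$

Consider $u=\alpha$ and $u'=\alpha+h$, with $0<h\le\alpha$. Bounding KL divergence by $\chi^2$ divergence,
$$\mathrm{KL}\big(\mathrm{Ber}(p(u))\,\|\,\mathrm{Ber}(p(u'))\big)\le\frac{c\,h^2}{\alpha H(e^b-1)}.$$
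By Lemma 8, distinguishing the two instances with constant advantage requires at least
$$c\,\alpha H(e^b-1)/h^2\tag{11}$$
expected calls.

**Part II: values and sampling.** The two values at $o$ differ by $h/|\beta|$. Taking $h=3|\beta|\epsilon$ in (11) proves part 2.

For part 3, take $h=\alpha=1$. Add an initial state with two equally likely actions, leading to $o$ and $\bot$. The tilted probability of the first is $e^{\gamma u}/(1+e^{\gamma u})$. It changes by more than $0.1$ between $u=1$ and $u=2$, so (11) applies.

To make these instances deterministic, give $o$ a large number of equally likely actions. Assign each action, once and independently, the successor $\top$ with probability $p$ and the successor $o$ otherwise. Each new query reveals a fresh $\mathrm{Ber}(p)$ variable, and repeated queries reveal nothing. As the number of actions grows, the fraction leading to $\top$ converges to $p$. The values and tilted probabilities converge with it. The bounds therefore hold on average over these deterministic instances, and hence for one of them.

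**Part III: gradients when $b\le200$.** A *majority block* records the sum of $\ell$ consecutive actions. It then exits to a first state if the sum is nonnegative, and to a second state otherwise. At $\theta=0$ the first exit has probability at least $1/2$. For $m<0$, Hoeffding's inequality bounds this probability by $e^{-\ell m^2/2}$.

Start in a majority block with exits $o$ and $\bot$. Let $W_u(\theta)$ denote $\log Z$ at its entrance. Differentiating the $\ell$ backups gives
$$\partial_uW_u(\theta)=\gamma^\ell\,\widetilde P(\text{exit at }o).$$
At depth $t$ in the block, $Z/z^{\gamma^{\ell-t}}\in[1,e^2]$. These normalizing powers of $z$ cancel in the density in (10). That density, over the block, therefore lies in $[e^{-3},e^2]$.

The tilted exit probability is thus at least $e^{-3}/2>0.024$ at $m=0$. At $m=-7/\sqrt H$ it is at most $e^{2-49/6}<0.003$. Consequently, $W_{u'}-W_u$ changes by at least $h/100$ over an interval of $\theta$ of length at most $21/(G\sqrt H)$.

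By the mean value theorem, at some $\theta$ the two policy gradients differ by at least $cG\sqrt H\,h/|\beta|$.

**Part IV: gradients when $b>200$.** Let $x$ be the entrance of a majority block with exits $\top$ and $\bot$. Applying $Z^\gamma\ge Z$ and Jensen's inequality at each level gives
$$\mathbb E_{P^\theta}Z(\text{exit})\le Z(x)\le\big(\mathbb E_{P^\theta}Z(\text{exit})\big)^{\gamma^\ell}.$$
At $m=0$, this yields $\log Z(x)\ge-\log2$. At $m=-\tfrac12\sqrt{b/H}$, it yields $\log Z(x)\le\tfrac12(\log2-b/24)$. Hence there is a parameter $\theta^*$ at which
$$\partial_\theta\log Z(x)\ge cG\sqrt{Hb}.$$

Add an initial state that moves to $x$ with probability $q$ and to $o$ otherwise. Choose $q$ so that $qZ(x)^\gamma=(1-q)z^\gamma$ at $\theta^*$. Then
$$\nabla J(\theta^*)=\frac\gamma\beta\cdot\frac{\partial_\theta\log Z(x)}{1+e^{\gamma u}}.$$
The gradients for $u$ and $u'$ differ by at least $cG\sqrt{Hb}\,h/|\beta|$.

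In both ranges of $b$, the separation is at least $cG\sqrt{H\max\{1,b\}}\,h/|\beta|$. Choose $h$ to make this bound equal to $3\epsilon$. The restriction on $\epsilon$ ensures $h\le\alpha$. Since $\alpha\max\{1,b\}\ge b/4$, the quantity (11) is at least
$$c'\,\frac{G^2H^2b(e^b-1)}{\beta^2\epsilon^2}=c'\,\frac{G^2R^2H^4}{\epsilon^2}\cdot\frac{e^b-1}b.\qquad∎$$

### F.2 Proof of Proposition 1

Take states 0 and 1 with $w(0)=\Lambda^{-1/\gamma}$ and $w(1)=1$. From either state, the next state is 1 with probability $p$ and 0 otherwise. Equation (2) gives
$$Z(s)=w(s)\big(p+(1-p)/\Lambda\big)^H.$$
The one-step likelihood ratio is at most $(p+(1-p)/\Lambda)^{-1}\le\Lambda$.

Compare $p=1/(2\Lambda)$ with $p'=p(1+1/H)$. The change in $\log Z$ is $H\log(1+x/H)$, where
$$x=\frac{p(1-1/\Lambda)}{p+(1-p)/\Lambda}\in[1/6,1].$$
This change lies in $[1/12,1]$.

Add an initial state that enters, with equal probabilities, state 0 of this chain or state 0 of a known copy with parameter $p$. Its likelihood ratio is at most $2\le\Lambda$. The exact value of the first instance is a critic with $\Delta=1$ for both instances.

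The tilted laws at the initial state differ by more than $0.02$ in total variation. Each query has KL divergence at most $1/(\Lambda H^2)$. Lemma 8 gives the claim. ∎

### F.3 Proof of Proposition 2

The first transition selects a label uniformly from $\{1,\dots,S\}$. The process passes through $\ell$ states carrying that label and then enters $\top$ or $\bot$. Put $p=z^{\gamma^{\ell+1}}$ and compare two models.

- In the *late* model, the final transition leads to $\top$ with probability $p$, independently on each visit.
- In the *early* model, each label has a fixed destination. These destinations are assigned independently, with probability $p$ for $\top$.

Episodic interactions with the two models can be coupled to agree until a label repeats. Within $n$ episodes, a repeat has probability at most $n^2/S$.

At the initial state, with probability tending to one as $S\to\infty$,
$$Z_{\rm late}=(p+(1-p)z^\gamma)^{\gamma^\ell}\ge p^{\gamma^\ell},\qquad Z_{\rm early}\le2p+o(1).$$
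Their logarithms differ by at least
$$b\gamma^{\ell+1}(1-\gamma^\ell)-\log2-o(1)\ge0.2b-\log2-o(1)>b/10.$$
The values thus differ by more than $RH/10$. For large $S$, any estimate has error at least $RH/20$ with probability at least $1/3$ on some instance.

For gradients, prepend a softmax choice between this MDP and a known copy of the late model, and take $\theta=0$. The gradient is zero in the late case. In the early case its magnitude is at least $G\tanh(\gamma b/20)/(2|\beta|)>G/(10|\beta|)$. The same coupling applies. ∎

## G Auxiliary Lemmas

**Lemma 4 (Recursive coins).** *Consider a recursive procedure indexed by states. Suppose that, when each recursive call at $s'$ is replaced by an independent $\mathrm{Ber}(y(s'))$ variable, the procedure at $s$ halts and returns $\mathrm{Ber}(y(s))$. In that experiment, let $Mf(s)$ be the expected sum of $f(s')$ over its recursive calls.*

*If $\sum_{d\ge0}M^d1<\infty$ everywhere, then the procedure itself halts almost surely and returns $\mathrm{Ber}(y(s))$. Its expected number of invocations is at most $\sum_{d\ge0}M^d1(s)$.*

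*Proof.* Replace all calls at depth $D$ by exact coins. By induction, every call in the modified procedure has the correct output law. By Wald's identity, its expected number of calls at depth $d\le D$ is $M^d1(s)$.

The original and modified procedures agree unless depth $D$ is reached. This event has probability at most $M^D1(s)$, which tends to zero. Letting $D\to\infty$ proves termination and correctness. Monotone convergence gives the cost bound. ∎

**Lemma 5 (Huber [10, Theorem 1], with slack $1/2$).** *Given $A>1$ and a coin of unknown probability $p$ with $Ap\le1/2$, one can generate a coin of probability $Ap$ using at most $19A$ expected flips.*

For $0<A\le1$, the same conclusion holds by flipping the coin only with probability $A$. The next construction follows [11].

**Lemma 6 (Scaling a rare coin).** *Let $w>0$ and $0<\delta\le1/44$ be known. Given a $p$-coin with $wp\le\delta$, one can generate a $wp$-coin using at most $(1+22\delta)w$ expected flips.*

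*Proof.* Put $A=w/(1-2\delta)$. In the first stage, draw $K$ with $\Pr(K\ge k)=(A/(1+A))^k$. Flip at most $K$ times, stopping at the first success. The expected number of flips is $A/(1+Ap)$, and the success probability is $Ap/(1+Ap)$. If there is no success, return 0.

After a success, return 1 with probability $1-2\delta$. Otherwise return a coin of probability $wp/(2\delta)$, generated by Lemma 5. The output has mean
$$\frac{Ap}{1+Ap}(1-2\delta+wp)=wp.$$
The expected number of flips is at most
$$A+Ap\cdot2\delta\cdot\frac{19w}{2\delta}\le w\,\frac{1+19\delta}{1-2\delta}\le(1+22\delta)w.\qquad∎$$

**Lemma 7 (A cheaper power coin).** *Given a known $z\in(0,1]$ and a $p$-coin with $p\ge z$, one can generate a $p^\gamma$-coin using at most*
$$\frac1p\Big(p^\gamma-\frac{z^\gamma}{30H}\Big)$$
*expected flips.*

*Proof.* Let $k=\lceil6/z\rceil$ and draw a Sibuya variable $N$. If $N\le2k$, proceed as in (5). Suppose $N>2k$.

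For any $j$, a coin of probability $(1-p)^j$ costs at most $1/p$ expected flips, by stopping at the first success. Put $u=(1-p)^k\le e^{-6}$, so that $80u\le1/2$. Write
$$(1-p)^N=80^{-2}\,(80u)^2\,(1-p)^{N-2k}.$$
With probability $1-80^{-2}$, return 1 without flipping. Otherwise generate two $80u$-coins by Lemma 5 and one $(1-p)^{N-2k}$-coin. Return 0 exactly when all three succeed.

Given $N$, the output has the required mean $1-(1-p)^N$. Its expected cost is at most $(2\cdot19\cdot80+1)/(80^2p)<1/(2p)$. The procedure in (5) would cost at least $(1-e^{-12})/p$. We therefore save at least $0.49/p$ flips whenever $N>2k$.

Finally, $1-\gamma/i\ge(1-1/i)^\gamma$ for $i\ge2$, and $2k\le14/z$. Hence
$$\Pr(N>2k)\ge(1-\gamma)(2k)^{-\gamma}\ge\frac{z^\gamma}{14H}.$$
Since $0.49/14>1/30$, subtracting the saving from $p^{\gamma-1}$ proves the claim. ∎

**Lemma 8 (Two instances).** *Suppose every simulator call has conditional KL divergence at most $k$ between two instances. If an almost surely halting algorithm has an output event whose probabilities differ by $\tau$, then it makes at least $2\tau^2/k$ expected calls on the first instance.*

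*Proof.* The chain rule at a stopping time [12, Lemma 1] bounds the KL divergence between the output laws by $k$ times the expected number of calls. Pinsker's inequality bounds that divergence below by $2\tau^2$. ∎
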